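# Global self-triggered output feedback with arbitrarily rare measurements for detectable, forward complete analytic plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-triggered control (STC) is meant to let sensors sleep, yet output-feedback STC for general nonlinear plants relies on an observer that reads the output continuously. We show that continuous sensing is unnecessary for plants that are real analytic, forward complete and detectable in the sense of small-signal input-output-to-state stability. Suppose such a plant is asymptotically controllable with inputs that are held for at least $h$ time units. Then, for every $L>0$, it is globally asymptotically stabilized by a controller that keeps the hold time $h$ and waits at least $L$ between any two output samples. The controllability condition is also necessary. The closed loop satisfies an input-to-state estimate for noise and disturbances below a bound that depends on the initial state. Choosing the sampling times from the data is essential: we give a planar rational plant, covered by the theorem, for which periodic sampling cannot achieve this property at any rate. The result is an existence theorem and does not bound the memory or computational effort of the controller.

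## 1. Introduction

In networked control systems, both sensing and communication are scarce. Event-triggered control saves communication but has to watch the plant permanently. Self-triggered control (STC) promises to save both, because each sampling time is fixed in advance from the data already collected (Anta and Tabuada, 2010; Heemels et al., 2012).

For linear plants, STC can be based on output samples (Almeida et al., 2014; Gleizer and Mazo, 2020). For nonlinear plants, global results with sampled outputs rely on special structure. Examples are the designs of Karafyllis and Krstic (2011), which need sufficiently fast sampling, and the design of Peralez et al. (2016) for triangular systems, whose guaranteed sampling interval depends on the initial state. Hertneck and Allgöwer (2023) showed that their dynamic state-feedback STC (Hertneck and Allgöwer, 2021) can be combined with any asymptotically stable observer without shortening the guaranteed transmission interval. Their observer, however, reads the output continuously. This raises the question of how often the output really has to be measured, and whether measuring rarely must be paid for with more input updates.

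The known nonlinear separation principles do not answer this question. Those of Coron (1994), Teel and Praly (1994), Shim and Teel (2003) and Andrieu et al. (2024) are local or semiglobal, and finite escape times can rule out global ones (Mazenc et al., 1994). Sontag (1981) characterized global regulation of analytic systems by abstract controllers, with exact measurements and no limit on sampling. Finitely many exact samples typically determine the state (Aeyels, 1981; Sontag, 2002), but on an unbounded state space this does not survive noise. The samples of a diverging solution can all be small enough to pass for noise at the equilibrium.

We answer the question for analytic, forward complete, detectable plants.

- **The output can be sampled arbitrarily rarely, at no cost in input updates** (Theorem 1). If the plant can be stabilized with full state information and hold time $h$, then it can be stabilized globally with the same $h$ and any prescribed minimum time $L$ between output samples. Perturbations are tolerated below a bound that depends on the initial state. Without perturbations, a uniform bound on the average update rate is preserved asymptotically as well.
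- **Self-triggering is needed for this** (Theorem 2). For one plant in this class, no periodic schedule gives the same stability property, however fast it is. The same example shows that analytic cannot be replaced by smooth, and that the perturbation bound must depend on the initial state.

The main new ingredient is a trigger rule that samples when some state consistent with the data would produce a large output. Each such sample either exposes a large state or refutes the hypothesis that prompted it. In the noise-free limit, analyticity permits only finitely many refutations on each ball.

Several other ingredients have precedents. Triggering on a set of consistent states is used for linear plants by Gleizer and Mazo (2020). Our probing inputs are sampled versions of the universal inputs of Sussmann (1979), made invariant under scaling like the control templates of Andrieu et al. (2024). Alternating between probing and steering goes back to Sontag (1981), Coron (1994) and Shim and Teel (2003). Our use of scales resembles the zooming of Brockett and Liberzon (2000).

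Section 2 formulates the problem and Section 3 collects the assumptions. Section 4 constructs the controller and states the main result, whose proof is completed in Appendix A. Section 5 contains the example, and Section 6 the conclusions.

### Notation and definitions

We write $\mathbb N=\{1,2,\dots\}$ and $\mathbb N_0=\mathbb N\cup\{0\}$. The Euclidean norm is $|\cdot|$, and $B_r$ is the closed ball of radius $r$ about the origin. The classes $\mathcal K$ and $\mathcal{KL}$ have their usual meaning. Piecewise constant functions are right-continuous and have finitely many jumps on bounded intervals.

## 2. Setup

The plant and its readings are
$$
\dot x=f(x,u)+d,\qquad y_i=g(x(s_i))+v_i, \tag{1}
$$
with $x\in\mathbb R^{n_x}$, $u\in\mathbb R^{n_u}$, $y_i\in\mathbb R^{n_y}$, and sampling times $0\le s_1<s_2<\dots$ that tend to infinity. The measurable disturbance $d$ and the noise $v$ form the perturbation $w=(d,v)$. Its size is $\|w\|=\max\{\operatorname{ess\,sup}|d|,\ \sup_i|v_i|\}$.

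The input is produced by a zero-order hold, and we call its jumps *updates*. For $h\ge0$, let $\mathcal U_h$ be the set of piecewise constant inputs on $[0,\infty)$ whose pieces all have length at least $h$. For $d=0$, we denote the solution starting at $x$ by $\varphi(t,x,u)$ and its output by $\psi(t,x,u)=g(\varphi(t,x,u))$.

A *self-triggered controller* fixes $s_1$ and the input on $[0,s_1)$ in advance. It then determines $s_{i+1}$ and the piecewise constant input on $[s_i,s_{i+1})$ from $y_1,\dots,y_i$. It receives no other information about the state. It has *dwell times* $(h,L)$ if, for every sequence of readings,
$$
u\in\mathcal U_h\qquad\text{and}\qquad s_{i+1}-s_i\ge L\quad\text{for all } i .
$$
Updates and samples need not coincide. If the controller is located at the sensor, as in Hertneck and Allgöwer (2023), transmissions are at least $h$ apart. If it is located at the actuator, they are at least $L$ apart.

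**Definition 1.** A controller is *robustly globally stabilizing* if there are $\beta\in\mathcal{KL}$, $\gamma\in\mathcal K$ and a nonincreasing function $\Delta:[0,\infty)\to(0,\infty)$ such that every closed-loop solution with $\|w\|\le\Delta(|x(0)|)$ exists for all $t\ge0$ and satisfies
$$
|x(t)|+|u(t)|\le\beta(|x(0)|,t)+\gamma(\|w\|). \tag{2}
$$

A single controller has to serve all initial states, and it knows neither $|x(0)|$ nor $\|w\|$. For $w=0$, (2) is global asymptotic stability with a $\mathcal{KL}$ bound.

## 3. Preliminaries

### 3.1 Assumptions on the plant

**Assumption 1.** The maps $f$ and $g$ are real analytic, with $f(0,0)=0$ and $g(0)=0$. For $d=0$ and every constant input, all solutions exist for all $t\ge0$.

**Assumption 2.** There are $\beta_d\in\mathcal{KL}$, $\gamma_d\in\mathcal K$ and $c>0$ with the following property. If $a\in[0,c]$, $u\in\mathcal U_0$, and $|u|\le a$ and $|\psi(\cdot,x,u)|\le a$ on $[0,t]$, then
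$$
|\varphi(t,x,u)|\le\beta_d(|x|,t)+\gamma_d(a).
$$

This is input-output-to-state stability (Krichman et al., 2001), required only for small inputs and outputs. We assume neither observability nor any property of the linearization.

The next definition describes what can be achieved with full state information.

**Definition 2.** The plant is *asymptotically controllable with dwell time $h$* if there is $\beta_c\in\mathcal{KL}$ such that every $x$ admits an input $u_x\in\mathcal U_h$ with
$$
|\varphi(t,x,u_x)|+|u_x(t)|\le\beta_c(|x|,t)\quad\text{for all } t\ge0 .
$$

### 3.2 Relation to observers

Assumption 2 follows from the observer hypothesis of Hertneck and Allgöwer (2023). The argument is a small-signal variant of one by Sontag and Wang (1997).

**Proposition 1.** Let Assumption 1 hold. Suppose that $f_o$ is continuous and that, for some $\beta_o\in\mathcal{KL}$ and all $u\in\mathcal U_0$, all solutions of $\dot x=f(x,u)$, $\dot z=f_o(z,u,g(x))$ satisfy
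$$
|z(t)-x(t)|\le\beta_o(|z(0)-x(0)|,t).
$$
Then Assumption 2 holds.

*Proof.* Taking $x\equiv0$ and $u\equiv0$ shows that all solutions of $\dot z=f_o(z,0,0)$ obey a $\mathcal{KL}$ bound. By the converse theorem of Kurzweil (1956), there is a smooth, proper, positive definite $V$ with $\langle\nabla V(z),f_o(z,0,0)\rangle<0$ for $z\ne0$.

On each compact level set $\{V=l\}$ with $l>0$, this inequality persists for $f_o(z,u,y)$ when $|u|$ and $|y|$ are small enough. A solution with $z(0)=0$ then cannot cross that level. Hence there are $c>0$ and $\gamma_d\in\mathcal K$ such that $|z(t)|\le\gamma_d(a)$ as long as input and output are bounded by $a\le c$. It follows that $|x(t)|\le\beta_o(|x(0)|,t)+\gamma_d(a)$. ∎

### 3.3 Analyticity and continuity

Under Assumption 1, the map $(x,\lambda)\mapsto\psi(t,x,\lambda u)$ is analytic on $\mathbb R^{n_x+1}$ for fixed $t$ and $u\in\mathcal U_0$. The map $t\mapsto\psi(t,x,0)$ is analytic as well.

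The ring of germs of real analytic functions along a compact cube is Noetherian (Frisch, 1967). We use this in the following form.

**Proposition 2.** Let $G_1,G_2,\dots$ be real analytic maps on $\mathbb R^n$, and let $Z\subset\mathbb R^n$ be compact. Then the decreasing sequence of sets $\{z\in Z:G_1(z)=\dots=G_i(z)=0\}$ is eventually constant.

We also use a standard consequence of Gronwall's inequality, referred to as *continuity*. Fix a bounded time interval, a compact set of initial states, and a set of piecewise constant inputs that is compact in the supremum norm. Then $\varphi$ is continuous and bounded on these data. Under sufficiently small disturbances and input errors, the solutions exist on the whole interval and are uniformly close to the unperturbed ones.

## 4. Output feedback STC with rare measurements

In this section and in Appendix A, Assumptions 1 and 2 hold and, for the construction, the plant is asymptotically controllable with dwell time $h$. We fix $L>0$ and assume without loss of generality that $L\ge h$. We put $\hat g(a)=\max_{B_a}|g|$.

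A *word* is a piecewise constant input on a bounded interval $[0,T)$ whose pieces all have length at least $h$. Concatenating words preserves the dwell time. For $u\in\mathcal U_h$, let $u^{[t]}$ be the word of duration $t+L$ that equals $u$ on $[0,t]$ and keeps the value $u(t)$ afterwards.

### 4.1 Probing and steering on a known ball

We first find one experiment that reveals everything the output can reveal, at every amplitude.

**Lemma 1.** For every $R>0$ there are a word $p$ of duration $\Theta$ and a nonempty finite set $S\subset[L,\Theta-L]$, with points at least $L$ apart, such that the following holds. If $x,x'\in B_R$ and $\lambda\in[0,1]$ satisfy
$$
\psi(s,x,\lambda p)=\psi(s,x',\lambda p)\quad\text{for all } s\in S, \tag{3}
$$
then $z=\varphi(\Theta,x,\lambda p)$ and $z'=\varphi(\Theta,x',\lambda p)$ satisfy
$$
\psi(\cdot,z,\lambda u)=\psi(\cdot,z',\lambda u)\quad\text{for all } u\in\mathcal U_h .
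$$

*Proof.* Start with $p=0$, $\Theta=2L$ and $S=\{L\}$. Suppose a triple $(x,x',\lambda)$ satisfies (3) but violates the conclusion for some input $u$ at some time $t$. Add the point $\Theta+t$ to $S$, and append $u^{[t]}$ to $p$.

The spacing conditions still hold and the earlier samples are unchanged. The new analytic equation in (3) excludes the triple. The solution set of (3) in $B_R\times B_R\times[0,1]$ therefore shrinks strictly, and the process stops by Proposition 2. ∎

**Lemma 2.** Let $(p,S,\Theta)$ be given by Lemma 1 for the radius $R$. Let $r\in(0,R]$, $\lambda\in(0,1]$, $\varepsilon>0$ and $N\in\mathbb N$. Then there are $\delta>0$ and a *table* $Y\mapsto\omega(Y)$ with the following properties.

1. The table assigns to each vector of readings one of finitely many words. Their durations are multiples of $\Theta$ and at least $N\Theta$.
2. Let $x(0)\in B_r$ and $\|w\|\le\delta$. Apply $\lambda p$, collect the readings $Y$ at the times $S$, and then apply $\omega(Y)$. The solution exists throughout and ends in $B_\varepsilon$.

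If $R=1$, then for every $a\in(0,1]$ there is $\bar r\in(0,a]$, independent of $\varepsilon$ and $N$, such that for $r,\lambda\le\bar r$ we can also ensure:

3. The word $\lambda p$ and all words of the table are bounded by $a$, and the solutions in item 2 stay in $B_a$.

*Proof.* Put $H(x)=(\psi(s,x,\lambda p))_{s\in S}$ and $E(x)=\varphi(\Theta,x,\lambda p)$. Fix $\xi\in B_r$. Let $F$ be the compact set $\{x\in B_r:H(x)=H(\xi)\}$, and let $u=u_{E(\xi)}$ be the input from Definition 2.

By Lemma 1, applied to $u/\lambda$, all states in $E(F)$ produce the same output under $u$ as $E(\xi)$ does. This output and $u$ tend to zero. Given $a'\in(0,c]$, both are therefore bounded by $a'$ after some time $t'$. Assumption 2, applied to the compact set $\varphi(t',E(F),u)$, gives
$$
\limsup_{t\to\infty}\ \max_{z\in E(F)}|\varphi(t,z,u)|\le\gamma_d(a').
$$
So these solutions tend to zero uniformly. For a sufficiently large multiple $T\ge N\Theta$ of $\Theta$, the word $\omega_\xi=u^{[T-L]}$ thus keeps them in the interior of $B_\varepsilon$ on $[T-L,T]$.

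For item 3, we may assume $\varepsilon\le a/2$. Choose $a'\in(0,\min\{a,c\}]$ with $\gamma_d(a')\le a/4$. Then choose $\sigma\in(0,a/2]$ with
$$
\beta_d(\sigma,0)\le a/4,\qquad\beta_c(\sigma,0)\le a',\qquad\hat g(\beta_c(\sigma,0))\le a'.
$$
Take $\bar r$ so small that $r,\lambda\le\bar r$ imply $|\lambda p|\le a$ and $\varphi([0,\Theta],B_r,\lambda p)\subset B_\sigma$. Then $|\omega_\xi|\le a'$. By Assumption 2, the solutions from $F$ stay in $B_{a/2}$ under $\lambda p$ followed by $\omega_\xi$.

It remains to pass to a finite table that tolerates perturbations. Under $\lambda p$ followed by $\omega_\xi$, the required state bounds hold strictly on $F$. By continuity and compactness, they hold strictly on
$$
\{x\in B_r:|H(x)-H(\xi)|\le3\kappa_\xi\}
$$
for some $\kappa_\xi>0$. Cover $H(B_r)$ by finitely many open balls with centres $H(\xi_l)$ and radii $\kappa_{\xi_l}$. Set $\omega(Y)=\omega_{\xi_l}$ for the first $l$ with $|Y-H(\xi_l)|\le2\kappa_{\xi_l}$, and use $l=1$ if there is none.

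For small $\delta$ we have $|Y-H(x(0))|\le\min_l\kappa_{\xi_l}$. Then such an $l$ exists, and it satisfies $|H(x(0))-H(\xi_l)|\le3\kappa_{\xi_l}$. After a further reduction of $\delta$, continuity gives the state bounds for the perturbed solution. ∎

### 4.2 Frames, tasks and scales

From now on, $(p,S,\Theta)$ denotes the data of Lemma 1 for $R=1$. Fix $r_0\in(0,1]$ with $\varphi(\Theta,B_{r_0},0)\subset B_1$.

The controller works in *frames* of length $\Theta$, and the input on a frame is fixed when the frame begins. In a *regular frame*, the output is sampled at the offsets $S$. In an *audit frame*, it is sampled once, at a time specified in Section 4.3. Two audit frames are never adjacent, so all samples are at least $L$ apart.

To abandon a word without violating the dwell time, we use a *reset input*. It keeps the previous input value for $L$ time units and is zero for the remaining $\Theta-L\ge L$ time units of the frame.

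A *task* consists of three steps:

1. an optional frame with the reset input;
2. a frame with the input $\lambda p$, repeated once if it was an audit frame;
3. the word $\omega(Y)$, where $Y$ contains the readings of the regular frame in step 2.

**Lemma 3.** For every $a\in(0,1]$ there is $r\in(0,a]$ such that, for all $\varepsilon>0$ and $N\in\mathbb N$, there are a task and a tolerance $\delta>0$ with the following properties. Whatever the readings, the task lasts at least $N$ frames, and steps 2 and 3 apply one of finitely many words bounded by $a$. If the task starts in $B_r$, the value held in step 1 has norm at most $r$, and $\|w\|\le\delta$, then the state stays in $B_a$ and ends in $B_\varepsilon$.

*Proof.* Take $\bar r$ from Lemma 2. Choose $r\le\bar r$ such that solutions from $B_r$ with $|u|,|d|\le r$ stay in $B_{\bar r}$ for $2\Theta$ time units. Choose $\lambda\in(0,\bar r]$ with $|\lambda p|\le r$. Use the table of Lemma 2 for the ball $B_{\bar r}$, with $\delta\le r$. At most two frames precede the regular frame of step 2, so that frame starts in $B_{\bar r}$. ∎

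The next lemma says that, near the origin, small readings can be trusted.

**Lemma 4.** For every $r\in(0,r_0]$ there are $\theta\in(0,r]$ and $N\in\mathbb N$ with the following property. Consider consecutive frames covering $[\tau,\tau']$, with $|u|\le\theta$ and $\|w\|\le\theta$. Suppose all readings, except possibly those of the last frame, have norm at most $\theta$.

1. If $|x(\tau)|\le r_0$, then the solution exists on $[\tau,\tau']$, and $|x(t)|\le r$ for $\tau+N\Theta\le t\le\tau'$.
2. If $|x(\tau)|\le\theta$, then $|x(t)|\le r$ on all of $[\tau,\tau']$.

*Proof.* Let $\tau=0$, and choose $N\ge3$ with $\beta_d(r_0,N\Theta)<r$. For small $\theta$, the solution exists up to $\min\{\tau',2N\Theta\}$ by continuity. We claim that, for small $\theta$, it lies in $B_r$ at all of these times from $N\Theta$ on.

Otherwise there are counterexamples with $\theta\to0$. Each has at least three frames, and one of its first two frames is regular. Along a subsequence, this is always the same frame and the initial states converge to some $\xi\in B_{r_0}$. The solution $\varphi(\cdot,\xi,0)$ enters that frame in $B_1$ and has zero output at the offsets $S$.

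By Lemma 1 with $\lambda=0$ and $x'=0$, its output vanishes after that frame. By analyticity, it vanishes identically. Assumption 2 now gives $|\varphi(t,\xi,0)|\le\beta_d(r_0,N\Theta)<r$ for $t\ge N\Theta$. By continuity, this contradicts the choice of the counterexamples.

Since $r\le r_0$, the claim can be applied again from $N\Theta$, from $2N\Theta$, and so on. This proves item 1. Item 2 follows by continuity on $[0,N\Theta]$, after reducing $\theta$. ∎

Lemma 4 remains true if $\theta$ is decreased or $N$ is increased. We now fix a sequence of scales. Let $(\theta_0,N_0)$ be given by Lemma 4 for $r_0$, with $\theta_0$ so small that
$$
2\theta_0\le c,\qquad\gamma_d(2\theta_0)<r_0 . \tag{4}
$$
For $k=1,2,\dots$, first choose a small $a_k>0$. Then take $r_k$ from Lemma 3 for $a_k$, and $(\theta_k,N_k)$ from Lemma 4 for $r_k$. We can arrange that
$$
\theta_k\le r_k\le a_k\le\tfrac12\theta_{k-1},\qquad\hat g(a_k)\le\tfrac12\theta_{k-1},\qquad N_k>N_{k-1}. \tag{5}
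$$
Finally, let $P_k$ be the task of Lemma 3 for $a=a_k$, $\varepsilon=r_{k+1}$ and $N=N_k$. We take its tolerance $\delta_k$ strictly decreasing in $k$, with $\delta_k\le\theta_k/2$.

### 4.3 The trigger rule

The controller runs in *epochs*, each of which is a sequence of frames. In the following rule, time is measured from the start of the current epoch.

The rule has as parameters integers $0=J_0<J_1<\dots$ and numbers $\nu_q>0$, $q\in\mathbb N$. They are chosen in Lemma 6 of the appendix. Consider frame $j$, with $J_{q-1}\le j<J_q$. When it begins, the input $u$ is known on $[0,(j+1)\Theta)$.

A state $\xi\in B_q$ is a *suspect* if both of the following hold:
$$
|\psi(s_i,\xi,u)-y_i|\le\nu_q\quad\text{for all earlier samples of the epoch}, \tag{6}
$$
$$
|\psi(s,\xi,u)|\ge2\theta_0\quad\text{for some } s\in[j\Theta,(j+1)\Theta]. \tag{7}
$$

**Trigger rule.** If there is a suspect and the frame is not directly preceded by an audit frame, then it is an audit frame. Its sample is taken at the earliest time $s$ at which some suspect satisfies (7). Otherwise the frame is regular.

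The earliest time exists by compactness. The input is selected by the following supervisor, whose variable $\ell\in\mathbb N\cup\{\infty\}$ is called the *level*.

> **Algorithm 1** (one epoch)
>
> Set $\ell\leftarrow\infty$. For each frame:
>
> 1. Take the input from the running task $P_\ell$, or zero if $\ell=\infty$.
> 2. Sample according to the trigger rule. Let $\mu$ be the largest norm of a reading in the frame.
> 3. If $\mu>\theta_k$ for some $k\in\mathbb N_0$ with $k<\ell$, take the smallest such $k$.
>    - If $k\le1$, raise an **alarm** and end the epoch.
>    - If $k\ge2$, **interrupt**: set $\ell\leftarrow k-1$ and start $P_\ell$ with the reset input.
> 4. Otherwise, if the running task has finished, set $\ell\leftarrow\ell+1$ and start $P_\ell$ without the reset input.

The first epoch starts at $t=0$. After the $i$-th alarm, the controller performs a *recovery*. It applies the reset input for $\Theta$ time units without sampling. Let $\tau$ be the absolute time at which this ends, let $u$ be the input applied on $[0,\tau)$, and put
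$$
R=1+\Big\lceil\max_{\xi\in B_i}|\varphi(\tau,\xi,u)|\Big\rceil . \tag{8}
$$
The controller then runs the procedure of Lemma 2 for this radius, with $r=R$, $\lambda=1$, $\varepsilon=\theta_2$ and $N=1$. One such procedure is fixed in advance for each integer $R$. Afterwards a new epoch starts.

By construction, this is a self-triggered controller with dwell times $(h,L)$.

### 4.4 Stability result

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $h\ge0$. The following are equivalent.

- **(a)** The plant is asymptotically controllable with dwell time $h$.
- **(b)** For every $L>0$ there is a self-triggered controller with dwell times $(h,L)$ that is robustly globally stabilizing in the sense of Definition 1.

Suppose that (a) holds and that, for some $N_c,\rho\ge0$, the inputs $u_x$ with $|x|\le1$ have at most $N_c+\rho t$ updates in every interval $[0,t]$. Then the controller in (b) can be chosen such that every solution with $w=0$ satisfies
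$$
\limsup_{t\to\infty}\frac{\text{number of updates in }[0,t]}{t}\le\rho . \tag{9}
$$

Appendix A contains the proof. In the setting of Hertneck and Allgöwer (2023), we obtain the following.

**Corollary 1.** Let Assumption 1 hold, and let an observer as in Proposition 1 exist. Suppose that some state-feedback STC, with transmission intervals in $[t_{\min},t_{\max}]\subset(0,\infty)$ and a continuous feedback law vanishing at the origin, gives a global $\mathcal{KL}$ bound on $x$ in terms of $|x(0)|$. Then, for every $L>0$, there is a robustly globally stabilizing controller with dwell times $(t_{\min},L)$.

*Proof.* Proposition 1 gives Assumption 2. The inputs generated by the state-feedback loop satisfy Definition 2 with $h=t_{\min}$. ∎

**Remark 1.** The observer only certifies detectability and is never implemented. For instance, the robot arm of Hertneck and Allgöwer (2023) is analytic and globally Lipschitz. Their transmission interval of $0.175$ s can therefore be kept while the joint angle is measured as rarely as desired.

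**Remark 2.** Theorem 1 determines what is possible and is not a ready numerical design. The tables and parameters come from compactness arguments, and (6) uses the whole history of an epoch. The controller starts from a fixed internal state. The functions $\beta$, $\gamma$ and $\Delta$ depend on $L$, and we give no estimates for them.

## 5. Example

The following plant shows that the trigger rule cannot be replaced by a periodic clock. Let $x=(x_1,x_2)$, $u\in\mathbb R$ and
$$
f(x,u)=\left(\frac{|x|^2-1}{|x|^2+1}+u\right)x+\begin{pmatrix}0&-1\\1&0\end{pmatrix}x,\qquad g(x)=b(x_2)\,x . \tag{10}
$$
The state rotates at unit speed, and the sensor sees it well only near the horizontal axis. In the *rational case*, $b(s)=1/(1+s^2)$. In the *smooth case*, $b$ is $C^\infty$, satisfies $b(0)=1$ and vanishes for $|s|\ge1$.

In both cases, the hypotheses of Theorem 1 other than analyticity are easy to check.

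- The plant is forward complete because the fraction in (10) is bounded.
- Every time interval of length $\pi$ contains an instant with $x_2=0$, at which $g(x)=x$. For $|u|\le1$, the radius grows at an exponential rate of at most $2$. So Assumption 2 holds with $c=1$, $\gamma_d(a)=e^{2\pi}a$ and $\beta_d(r,t)=e^{3\pi-t}r$.
- The plant is asymptotically controllable with any dwell time $h$. For $|x|\le1/2$, take $u_x=0$. Otherwise apply $-2$ until time $h+\ln(2|x|)$, and zero afterwards.

In the rational case, Theorem 1 thus gives a robustly globally stabilizing controller for every pair $(h,L)$.

**Theorem 2.** The following hold for the plant (10).

- **(a)** In the rational case, no robustly globally stabilizing controller has sampling times that are independent of the readings and satisfy $\sum_ie^{-s_i/4}<\infty$. This excludes periodic sampling at every rate, and every fixed schedule with polynomially many samples in $[0,t]$.
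- **(b)** In the rational case, no controller with a sampling dwell time $L>0$ satisfies Definition 1 with a constant $\Delta$.
- **(c)** In the smooth case, no controller with a sampling dwell time $L>0$ satisfies (2) for all initial states, even for $w=0$.

*Proof.* Let $(s_i)$ satisfy $\sum_ie^{-s_i/4}<\infty$, and choose $\kappa>0$ with $\kappa\sum_ie^{-s_i/4}<1$. The set of $\vartheta\in[0,2\pi)$ with $|\sin(\vartheta+s)|<a$ has measure at most $2\pi a$. Hence some $\vartheta$ satisfies
$$
|\sin(\vartheta+s_i)|\ge\kappa e^{-s_i/4}\quad\text{for all } i .
$$
Let $x(0)=R(\cos\vartheta,\sin\vartheta)$ with $R\ge2$, and let $d=0$. The polar angle is $\vartheta+t$ for every input. The fraction in (10) is at least $3/5$ for $|x|\ge2$. As long as $|u|\le1/10$, we therefore have
$$
|x(t)|\ge Re^{t/2},\qquad|x_2(s_i)|\ge R\kappa,\qquad\frac{|x(s_i)|}{1+x_2(s_i)^2}\le\frac1{R\kappa^2}. \tag{11}
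$$

(a) Suppose such a controller exists, and choose $\delta\in(0,\Delta(0)]$ with $\gamma(\delta)\le1/10$. From the initial state zero with $d=0$, the state stays at zero and the readings equal the noise. By (2), every sequence of readings bounded by $\delta$ thus produces $|u|\le1/10$.

Now use the initial state above, with $R\ge1/(\delta\kappa^2)$ and $w=0$. By (11) and induction on $i$, all readings are bounded by $\delta$ and $|u|\le1/10$ for all time. The solution diverges, contradicting (2).

(b), (c) Let $(s_i)$ be the sampling times generated when all readings are zero. They satisfy the summability condition because $L>0$. By (2) with $x(0)=0$ and $w=0$, the corresponding input is zero. Use the initial state above with $R$ large.

In case (b), the noise $v_i=-g(x(s_i))$ is admissible by (11) and makes all readings zero. In case (c), all readings are zero without noise once $R\kappa\ge1$. In both cases the input stays zero and the solution diverges. ∎

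**Remark 3.** Part (a) is not caused by the presence of $|u|$ in (2). Append the state $\dot z=-z+u$, and require the estimate only for $(x,z)$. For $z(0)=0$, small readings then force $|z|\le1/10$, hence $|\int_0^tu|\le(1+t)/10$. For $R\ge3$, (11) holds with $Re^{-1/10}$ in place of $R$, and the same contradiction results.

## 6. Conclusion

For analytic, forward complete and detectable plants, global stabilization imposes no minimum rate of output measurements. Any hold time achievable with full state information remains achievable with arbitrarily rare output samples, robustly to perturbations below a bound that depends on the initial state. In general this requires sampling times that react to the data, so self-triggering can decide whether robust stabilization is possible at all. Computable versions of the controller, and quantitative bounds on how its gains deteriorate with $L$, remain open.

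## Appendix A. Proof of Theorem 1

If (b) holds, the closed-loop inputs for $w=0$ satisfy Definition 2. Conversely, assume (a), and consider the controller of Section 4. We first analyse it once the state has reached $B_{r_0}$. We then show that the state cannot stay outside this ball unnoticed, and finally bound the number of alarms.

### A.1 Behaviour near the origin

In a frame of level $\ell$ we have $|u|\le a_\ell$, where $a_\infty=0$. This includes reset inputs. Indeed, an interrupt to level $j$ comes from a level of at least $j+2$, so the held value has norm at most $a_{j+2}\le r_j$. We record two consequences.

**(F1)** *Let $K\in\mathbb N_0$ and $\|w\|\le\theta_K$. Then Lemma 4, with the data $(r_K,\theta_K,N_K)$, applies to any consecutive frames of an epoch whose levels exceed $K$.*

The input in these frames is bounded by $a_{K+1}\le\theta_K$. Consider one of them other than the last, and let $\ell$ be its level. If it ends without an interrupt, then $\mu\le\theta_K$ because $K<\ell$. If it ends with an interrupt to the level $k-1>K$, then $\mu\le\theta_{k-1}\le\theta_K$ by the minimality of $k$.

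Call a start of $P_j$ *good* if the state is in $B_{r_j}$ at that time.

**(F2)** *If $P_j$ has a good start and $\|w\|\le\delta_j$, then it is completed with $|x|,|u|\le a_j$, and $P_{j+1}$ has a good start.*

By Lemma 3 and (5), the readings are bounded by $\hat g(a_j)+\delta_j\le\theta_{j-1}$. So there is neither an interrupt nor an alarm, and the task ends in $B_{r_{j+1}}$.

**Lemma 5.** For every $K\ge2$ there is $T_K>0$ such that the following hold in every epoch, provided that $\|w\|\le\delta_K$.

1. If the epoch starts in $B_{\theta_K}$, then it never ends, and $|x|,|u|\le a_{K-1}$ throughout.
2. If $|x(\tau)|\le r_0$ at a frame boundary $\tau$, then either an alarm occurs by time $\tau+T_K$, or the epoch never ends and $|x|,|u|\le a_{K-1}$ from $\tau+T_K$ on.
3. If $w=0$ in the situation of item 2, then the epoch contains only finitely many interrupts.

*Proof.* Call a frame boundary *settled* if $|x|\le\theta_K$ there and the next frame has a level above $K$.

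After a settled time, (F1) gives $|x|\le r_K$ as long as the level exceeds $K$. The readings in these frames are at most $\theta_{K-1}$. Any index $k$ selected in step 3 of Algorithm 1 therefore satisfies $k\ge K\ge2$, and no alarm occurs. If the level drops to $K$ or below, it drops to $K$ or $K-1$, and the start is good. By (F2), the tasks up to $P_K$ are then completed with $|x|,|u|\le a_{K-1}$. Since $r_{K+1}\le\theta_K$, they end at a settled time.

Thus the conclusions of item 1 hold from any settled time on, which proves item 1. They also hold from the end of any $N_K$ consecutive frames with levels above $K$ that begin in $B_{r_0}$. Indeed, (F1) gives $|x|\le r_K$ from then on while the level exceeds $K$, so the same argument applies, provided the level still exceeds $K$ after the last of these frames.

For item 2, put $\tau_1=\tau+N_0\Theta$ and $\tau_2=\tau_1+N_K\Theta$. All levels exceed $0$, so (F1) gives $|x|\le r_0$ from $\tau_1$ until the epoch ends.

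Consider an interrupt to level $j$ at a time $t>\tau_1$, and suppose $\|w\|\le\theta_j$. The interrupted frame has a level of at least $j+2$. We claim that the start of $P_j$ is good in each of the following cases.

- **Case A:** some frame in $[\tau_1,t]$ has a level of at most $j$. Levels rise only by one, and only when a task is completed. So $P_{j+1}$ was completed after the last such frame, and this took at least $N_j$ frames.
- **Case B:** there is no such frame, and $t\ge\tau_1+N_j\Theta$.

In both cases, the last $N_j$ frames before $t$ lie after $\tau_1$ and have levels above $j$. By (F1), $|x(t)|\le r_j$, as claimed. In particular, every interrupt to a level $j\le K$ at a time $t\ge\tau_2$ gives a good start.

Let $D$ be the sum of the maximal durations of $P_1,\dots,P_K$, and put $\tau_3=\tau_2+D+N_K\Theta$. Suppose that no alarm occurs up to $\tau_3$. If there is an interrupt to a level of at most $K$ in $[\tau_2,\tau_3]$, then (F2) gives a settled time no later than $\tau_3+D$. Otherwise the level exceeds $K$ from $\tau_2+D$ up to and including the frame that begins at $\tau_3$. The conclusions then hold from $\tau_3$ on, as shown above. This proves item 2 with $T_K=(N_0+2N_K)\Theta+2D$.

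For item 3, suppose there are infinitely many interrupts after $\tau_1$. Their target levels cannot decrease strictly forever, so one of them falls under Case A and gives a good start. Since $w=0$, (F2) then applies to all subsequent tasks and excludes further interrupts. This is a contradiction. ∎

Lemma 5 does not depend on the parameters of the trigger rule, which we choose next.

### A.2 A large state cannot stay hidden

Let $\mathcal W$ be the set of inputs that can be applied during a single frame, including all reset inputs and the zero input. Each task uses finitely many words, and $a_k\to0$. So for every $\varepsilon>0$, only finitely many elements of $\mathcal W$ have supremum norm above $\varepsilon$. Hence $\mathcal W$ is compact in the supremum norm.

**Lemma 6.** The parameters $J_q$ and $\nu_q$, together with numbers $\eta_q>0$, can be chosen such that the following holds for every $q\in\mathbb N$. If an epoch starts in $B_q$ and $\|w\|\le\eta_q$, then within its first $J_q$ frames either an alarm occurs or the state lies in $B_{r_0}$ at a frame boundary.

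*Proof.* The first $J_q$ frames depend only on the parameters with indices up to $q$. We can therefore choose the parameters recursively. Suppose those with indices below $q$ are fixed.

By continuity, for each $i\in\mathbb N$ there is $\eta^i\in(0,1/i]$ with the following property. For all initial states in $B_q$, all concatenations of $i$ elements of $\mathcal W$ and all $\|w\|\le\eta^i$, the solution exists on $[0,i\Theta]$, and the state and all possible readings are within $1/i$ of their unperturbed values.

We claim that $(J_q,\nu_q,\eta_q)=(i,1/i,\eta^i)$ works for some $i>J_{q-1}$. If not, then for every such $i$ there is a run, with initial state $x^i\in B_q$ and $\|w\|\le\eta^i$, that has no alarm in its first $i$ frames and satisfies $|x(j\Theta)|>r_0$ for $j=0,\dots,i$. All readings in these frames have norm at most $\theta_0$.

By a diagonal argument, we pass to a subsequence along which:

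- $x^i$ converges to some $\bar x\in B_q$;
- for each $j$, the input in frame $j$ converges in $\mathcal W$;
- for each $j$, the type of frame $j$ is eventually constant.

Let $\bar u\in\mathcal U_0$ be the limit input, and let $A$ be the set of $j\ge J_{q-1}$ whose limit type is "audit". For each $j\in A$, we may also assume that the sampling time converges to some $\bar s_j$, and that a suspect responsible for it converges to some $\xi_j\in B_q$.

*The set $A$ is infinite.* We have $|\bar u|\le\theta_0$, and $|\varphi(j\Theta,\bar x,\bar u)|\ge r_0$ for all $j$. By (4) and Assumption 2, there must be arbitrarily large times $s$ with $|\psi(s,\bar x,\bar u)|>2\theta_0$. Let such a time lie in frame $j>J_{q-1}$. For large $i$, the true initial state $x^i$ satisfies (7) in that frame. It satisfies (6) by the choice of $\eta^i$, so it is a suspect. By the trigger rule, $j$ or $j-1$ belongs to $A$.

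*The set $A$ is finite.* For $j\in A$, consider the analytic map
$$
G_j(\xi)=\psi(\bar s_j,\xi,\bar u)-\psi(\bar s_j,\bar x,\bar u).
$$
Passing to the limit in (6) gives $G_l(\xi_j)=0$ for all $l\in A$ with $l<j$. On the other hand, (7) and the absence of alarms give
$$
|\psi(\bar s_j,\xi_j,\bar u)|\ge2\theta_0,\qquad|\psi(\bar s_j,\bar x,\bar u)|\le\theta_0 ,
$$
so $G_j(\xi_j)\ne0$. Each $G_j$ thus strictly reduces the common zero set of its predecessors in $B_q$. By Proposition 2, $A$ is finite.

This contradiction proves the claim. ∎

### A.3 The number of alarms is bounded

Fix $q\in\mathbb N$, and consider initial states in $B_q$. Number the epochs so that epoch $i$ follows the $i$-th alarm. Call a family of finite input histories *compact* if only finitely many durations occur and, for each duration, the histories form a set of piecewise constant functions that is compact in the supremum norm.

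We show by induction on $i=0,\dots,q$ that, for sufficiently small $\|w\|$, the input history before epoch $i$ lies in a compact family, if that epoch occurs. Both the family and the bound on $\|w\|$ depend only on $q$ and $i$. For $i=0$ there is nothing to prove.

Suppose the statement holds for $i$. By continuity, there is an integer $q_i$ such that epoch $i$ starts in $B_{q_i}$ for small $\|w\|$. Require also $\|w\|\le\min\{\eta_{q_i},\delta_2\}$. By Lemmas 5 and 6, one of two things happens:

- the epoch ends within $J_{q_i}\Theta+T_2$ time units; or
- it never ends, it reaches $B_{r_0}$ at a frame boundary within $J_{q_i}\Theta$ time units, and $|x|,|u|\le a_1$ after $J_{q_i}\Theta+T_2$ time units.

In the first case, the history up to the end of the following reset input lies in a compact family, because $\mathcal W$ is compact. The integer $R$ in (8) therefore takes finitely many values, and the recovery applies one of finitely many words. This completes the induction step.

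If a $q$-th alarm occurs, then $x(0)$ belongs to the ball in (8). For small $\|w\|$, the true state at the time $\tau$ in (8) is within distance $1$ of $\varphi(\tau,x(0),u)$, and hence lies in $B_R$. Take $\|w\|$ below the tolerances of the finitely many recovery procedures that can occur. Then the recovery ends in $B_{\theta_2}$, and by item 1 of Lemma 5 there is no further alarm.

Only finitely many smallness conditions were imposed. On the bounded time intervals involved, continuity gives existence of the solution and a uniform bound on it. We thus obtain constants $\Delta_q\in(0,\delta_2]$, $M_q$ and $T_q'$ with the following properties. If $|x(0)|\le q$ and $\|w\|\le\Delta_q$, then the solution exists for all time and satisfies
$$
|x(t)|+|u(t)|\le M_q\quad\text{for all } t\ge0 . \tag{12}
$$
Moreover, there is a last epoch, and it contains a frame boundary $\tau\le T_q'$ with $|x(\tau)|\le r_0$. If in addition $\|w\|\le\delta_K$ for some $K\ge2$, Lemma 5 gives
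$$
|x(t)|+|u(t)|\le2a_{K-1}\quad\text{for all } t\ge T_q'+T_K . \tag{13}
$$
If furthermore $|x(0)|\le\theta_K$, then the bound in (13) holds for all $t\ge0$.

### A.4 The stability estimate and the update rate

We may take $\Delta_q$ nonincreasing in $q$. Put $\Delta(r)=\Delta_{\lfloor r\rfloor+1}$. Since $\delta_k$ and $a_k$ decrease to zero, there is $\gamma\in\mathcal K$ with $\gamma(\delta_{k+1})\ge2a_{k-1}$ for all $k\ge2$. Define
$$
\Omega(r,t)=\sup\ \max\{0,\ |x(t')|+|u(t')|-\gamma(\|w\|)\},
$$
where the supremum runs over all $t'\ge t$ and all solutions with $|x(0)|\le r$ and $\|w\|\le\Delta(|x(0)|)$. This function is finite by (12). It is nondecreasing in $r$ and nonincreasing in $t$.

Fix $K\ge2$. For each of these solutions, either $\|w\|\le\delta_K$, or $\delta_{k+1}<\|w\|\le\delta_k$ for some $k$ with $2\le k<K$. In the second case, $2a_{k-1}\le\gamma(\|w\|)$. Applying (13) with the index $K$ or $k$, respectively, gives $\Omega(r,t)\le2a_{K-1}$ whenever
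$$
r\le\theta_K\qquad\text{or}\qquad t\ge\max_{q\le r+1}T_q'+\max_{2\le k\le K}T_k .
$$
Hence $\Omega(r,0)\to0$ as $r\to0$, and $\Omega(r,t)\to0$ as $t\to\infty$ for each $r$. A finite function with these monotonicity and limit properties is bounded above by some $\beta\in\mathcal{KL}$. This proves (2), and thus (b).

Finally, assume the additional bound on the updates, and let $w=0$. By item 3 of Lemma 5, the last epoch contains finitely many interrupts. So the input is eventually either zero or generated by an uninterrupted sequence of tasks $P_k,P_{k+1},\dots$

By the proof of Lemma 2, the table words of these tasks have the form $u_x^{[T-L]}$ with $|x|\le1$. Each task therefore makes at most $N'+\rho t$ updates in its first $t$ time units, where $N'$ depends only on $N_c$ and $p$. The task $P_k$ lasts at least $N_k\Theta$, and $N_k\to\infty$, so only $o(t)$ tasks start in $[0,t]$. Summing over these tasks gives (9). ∎
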